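# Local Regret with Limited Oracle Feedback and I.I.D. Losses: Nearly Tight Bounds Above Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local regret of online nonconvex optimization in $\mathbb R^d$ over $T$ rounds, when each round allows only a few queries to the average of the last $w$ losses. Guan, Zhou and Liang (2023) obtained regret $O(T/w)$ from one gradient per round, and $O(dT/w)$ from either one or two function values. We determine, up to logarithmic factors, how far these rates can be improved when the losses are bounded, smooth and i.i.d. from an unknown law. Suppose that $d$ is at least a constant times $\log^2(dT)$ and that $T$ is at least a fixed polynomial in $d$ and $w$. The minimax regret per round is then the smaller of $1/w$ and the following quantity: $d^{1/2}w^{-3/2}$ with one gradient, $d^{3/2}w^{-3/2}$ with two values, and $d^{5/6}w^{-7/6}$ with one value. In this regime the rate $T/w$ needs no adversary once $d\ge w$, and one value is polynomially worse than two when $d\le w^{1/5}$. We also treat noisy gradients and any number of queries per round. The lower bounds hold for all randomized learners.

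**Keywords:** Online nonconvex optimization; local regret; i.i.d. losses; oracle lower bounds; one-point feedback.

## 1. Introduction

In online nonconvex optimization, a learner chooses $x_t\in\mathbb R^d$ before it has any access to the loss $f_t$. Its *local regret* (Hazan et al., 2017) adds up the squared gradient norms at $x_t$ of the averages $F_t$ of the last $w$ losses. With unlimited queries, the optimal rate is $T/w^2$. Guan et al. (2023) limited the number of queries to $F_t$ in each round and gave algorithms whose regret scales as $T/w$ for a constant number of queries.

Their upper and lower bounds rest on very different environments. The upper bounds allow arbitrary losses. The lower bound is derived from a constant sequence $f_t=f$, on which gradient descent with exact gradients has total regret $O(1)$. Such a sequence can witness the rate $T/w$ only when $w$ is comparable to $T$.

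This raises the question of how hard an environment can be if it never changes. We let the losses be independent samples from one unknown law, so that $F_t$ is an empirical risk over a sliding window. The answer is governed by

$$\beta=\min\{1,\sqrt{d/w}\},\qquad V=\beta/w. \tag{1}$$

Sampling noise acts like an adversary that can move the objective by $\beta$ per window. The results below hold up to logarithmic factors. All lower bounds assume $T\ge4w$ and $d\ge C_0\log^2(2dKT)$, where $K$ measures the number of queries per round and $C_0$ is an absolute constant.

(a) **Gradient (Window-SGO) feedback.** With one exact gradient per round, every learner has regret $\widetilde\Omega(TV)$. This is $\widetilde\Omega(T/w)$ when $d\ge w$, whatever the ratio of $T$ to $w$. For $T\ge w^{3/2}$, the bound is attained by online gradient descent (OGD) with its iterates rounded to a fine grid. The result extends to $K$ gradients per round and, for polynomially longer horizons, to noisy gradients.

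(b) **Single value (Window-SVO) feedback.** For $d\le w^{1/5}$ and $T\ge w^{3/2}$, the minimax regret is $\widetilde\Theta(Td^{5/6}/w^{7/6})$. It is attained by a rounded and retuned version of the SkipOGD algorithm of Guan et al. For larger $d$ and $T\ge d^2w^5$, it is $\widetilde\Theta(T/w)$.

(c) **Multiple value (Window-MVO) feedback.** With $2K$ values per round and $T\ge d^2w^5$, the minimax regret is $\widetilde\Theta(T\min\{1/w,dV/K\}+T/w^2)$. The guarantees of Guan et al. are the same for one value and for two. For i.i.d. losses and $d\le w^{1/5}$, the second value gains a factor $w^{1/3}/d^{2/3}\ge w^{1/5}$.

## 2. Related Works

**Local regret:** The framework of Hazan et al. (2017) was extended by Aydore et al. (2019) and Hallak et al. (2021). The work closest to ours is Guan et al. (2023), from which we take the oracle models and the three basic algorithms. Guan et al. (2024), Hallak (2026) and Robert and Bianchin (2026) measure stationarity for the unaveraged losses. Analyses in this area typically bound the change of the objective uniformly over $x$, in the spirit of Besbes et al. (2015). That cannot reveal any benefit of independence, since $F_t-F_{t-1}$ can be of size $1/w$ for i.i.d. losses too. We know of no earlier minimax rates for window-smoothed regret with i.i.d. losses and limited queries.

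**Offline lower bounds:** Carmon et al. (2020) and Arjevani et al. (2023) proved lower bounds for finding $\epsilon$-stationary points, using chains whose links must be discovered in order. Zhou et al. (2026) obtained the bound $\Omega(\epsilon^{-2})$ in dimension seven by a recursive construction. For function values, Zhang et al. (2026) and Xia and Yuan (2026) multiply the number of links by the information needed for each. Xia and Yuan also reduce exact values to linear measurements, and prove $\Omega(d\epsilon^{-2})$ for $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

Used as a constant loss, any such instance has to be solved only once. Our task is to make a fixed law present new instances in every window. We borrow the chain and information-counting ideas above. We need a globally bounded instance of small dimension, many copies of which are jointly hard, so we construct one. Its reuse of coordinates resembles the pebbling scheme of Bennett (1989). The use of periodicity and sign-reversed copies to obtain boundedness follows Hollender and Zampetakis (2023).

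**Sampling without replacement:** Our upper bounds compare the loss that leaves the window with the average of the old losses that remain. This martingale is classical (Serfling, 1974), and Shamir (2016) used a related comparison for shuffled stochastic gradient methods.

## 3. Problem Formulation

Let $F_t=\frac1w\sum_{i=t-w+1}^tf_i$, with $f_i=0$ for $i\le0$. In round $t$ the learner commits to $x_t$ and then queries $F_t$. It may randomize and may choose its queries adaptively, anywhere in $\mathbb R^d$. It knows all numerical parameters.

**Definition 1** *The local regret is $\mathfrak R_w(T)=\sum_{t=1}^T\|\nabla F_t(x_t)\|^2$.*

**Assumption 1** *The losses are i.i.d. from a law unknown to the learner. Each satisfies $|f_t|\le1$ and $\|\nabla f_t\|\le1$, and $\nabla f_t$ is $1$-Lipschitz.*

We consider three kinds of feedback.

- **Window-SGO:** one gradient per round or, more generally, $K$ gradients. The answer at $x$ is a function of $F_t$, $x$ and a fresh random seed. It has mean $\nabla F_t(x)$ and total variance at most $\sigma^2$.
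- **Window-SVO:** one exact value of $F_t$ per round. Here $K=1$ and $\sigma=0$.
- **Window-MVO:** $2K$ exact values of $F_t$ per round. Here $\sigma=0$.

In each setting, $\mathfrak R^*$ is the infimum over learners of the supremum of $\mathbb E\,\mathfrak R_w(T)$ over laws satisfying Assumption 1 and over admissible noise. Tildes hide fixed powers of $\log(2dKT(1+\sigma))$. The next assumption is used only for lower bounds.

**Assumption 2** *$T\ge4w$ and $d\ge C_0\log^2(2dKT)$, where $C_0$ is a sufficiently large absolute constant.*

Finally, let $V_T=V+1/T$ and $T_0=(d^2w+\sigma^2)w^4$. Note that $V_T\le2V$ when $T\ge w^{3/2}$. We write $[y]$ for a nearest point to $y$ in the grid $h\mathbb Z^d$, where $h=1/(dKT)$.

## 4. I.I.D. Losses with Window-SGO Feedback

We begin with the lower bound.

**Theorem 1** *Under Assumptions 1 and 2, with $K$ gradients per round,*

$$\mathfrak R^*\ge\widetilde\Omega\left(T\min\left\{\frac1w,\ \frac VK+\sigma\sqrt{\frac VK}\right\}+\frac T{w^2}\right).$$

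**Discussion.** The construction splits the coordinates into $m\approx\min\{d,w\}$ blocks. Each block has an *address* and some *workspaces*. The mean loss places independent hard functions at each of more than $KT$ addresses. Each sample adds a cosine with random phases to the address of one block.

Averaged over a window, the cosines exert a force of about $1/\sqrt{mw}$ per block toward a uniformly random address. A learner that ignores these forces pays about $1/w$ per round. A learner that follows them arrives at hard functions that it has never queried. These functions can have height about $1/\sqrt{mw}$ without cancelling the force. Every window therefore presents a new problem of total height about $m/\sqrt{mw}\approx\beta$. The same construction is used in Sections 5 and 6.

For the upper bound we use OGD with rounding.

**Algorithm 1 (Rounded OGD).** Start from $y=x_1=0$. In round $t$:

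1. Repeat $K$ times: obtain a gradient estimate $\hat g$ for $F_t$ at $y$, and set $y\leftarrow[y-\eta\hat g]$.
2. Choose $x_{t+1}$ uniformly from the $K$ points at which estimates were obtained.

The usual analysis allows the objective at the iterate to rise by $2/w$ per round. For i.i.d. losses, the expected rise is $1/w$ times the amount by which the iterate overfits the loss that is about to leave the window. Uniform convergence does not control the fit to one particular loss. However, the algorithm sees only sums, and a rounded iterate can remember little about the order of their terms. The next lemma makes this precise. Write $f^\delta(x)$ for the average of $f$ over the ball of radius $\delta$ about $x$, with $f^0=f$.

**Lemma 1** *Suppose Assumption 1 holds. Let $y_1=0$ and $y_{t+1}=\Psi_t(y_t,F_{t-1},F_t,\xi_t)$, where the $\Psi_t$ are measurable maps into $h\mathbb Z^d$ and the seeds $\xi_t$ are independent of the losses. If $\mathbb E\max_t\|y_t\|\le R$ with $R\ge1$, then for every $\delta\ge0$,*

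$$\mathbb E\sum_{t=1}^T\left(F_t^\delta(y_t)-F_t^\delta(y_{t+1})\right)\le O\left(1+\frac Tw\min\left\{1,\sqrt{\frac{d\log(2Rw/h)}w}\right\}\right).$$

**Theorem 2** *Under Assumption 1, Algorithm 1 with a suitable stepsize satisfies*

$$\mathbb E\,\mathfrak R_w(T)\le\widetilde O\left(\frac{TV_T}K+\sigma T\sqrt{\frac{V_T}K}+\frac T{w^2}\right).$$

The term $1/w$ in Theorem 1 corresponds to a different strategy, which finds a nearly stationary point of the mean loss and stays there.

**Proposition 1** *Under Assumption 1, if $T\ge T_0$, then $\mathfrak R^*\le O(T/w)$ in all three settings.*

**Corollary 1** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\sigma=0$ and $T\ge w^{3/2}$, then*

$$\mathfrak R^*=\widetilde\Theta\left(\frac{T\sqrt{\min\{d,w\}}}{Kw^{3/2}}+\frac T{w^2}\right).$$

*(ii) For any $\sigma$, if $T\ge T_0$, then Theorem 1 is tight up to logarithmic factors.*

In case (i), about $\sqrt{w\min\{d,w\}}$ gradients per round are therefore necessary and sufficient for regret $\widetilde O(T/w^2)$.

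## 5. I.I.D. Losses with Window-SVO Feedback

Adding a random constant to each loss changes no gradient. It also has no effect on a learner that subtracts two values from the same round. A learner with one value per round, however, sees noise of order $1/w$ in every difference. This noise slows down each step through the hard functions.

**Theorem 3** *Under Assumptions 1 and 2, with one value per round,*

$$\mathfrak R^*\ge\widetilde\Omega\left(T\min\left\{\frac1w,\ \frac{d^{5/6}}{w^{7/6}}\right\}\right).$$

The estimator of Guan et al. (2023) attains the second term, once the iterates are rounded and the parameters are retuned.

**Algorithm 2 (Rounded SkipOGD).** Start from $y_1=0$ and play $x_t=y_t$.

1. For odd $t$, query $F_t(y_t)$ and set $y_{t+1}=y_t$.
2. For even $t$, draw $u$ uniformly from the unit sphere, query $F_t(y_t+\delta u)$, and set

$$\hat g=\tfrac d\delta\left(F_t(y_t+\delta u)-F_{t-1}(y_t)\right)u,\qquad y_{t+1}=[y_t-\eta\hat g].$$

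**Theorem 4** *Suppose Assumption 1 holds, $d\le w^{1/5}$ and $T\ge w^{3/2}$. Algorithm 2 with $\delta^2=d^{5/6}w^{-7/6}$ and a suitable stepsize satisfies*

$$\mathbb E\,\mathfrak R_w(T)\le\widetilde O\left(Td^{5/6}w^{-7/6}\right).$$

**Corollary 2** *Under Assumptions 1 and 2, Theorem 3 is tight up to logarithmic factors if $T\ge T_0$, or if $d\le w^{1/5}$ and $T\ge w^{3/2}$.*

## 6. I.I.D. Losses with Window-MVO Feedback

With several values per round the random constants cancel. What remains is that one gradient makes progress in all workspaces at once, whereas one value has to be shared among them.

**Theorem 5** *Under Assumptions 1 and 2, with $2K$ exact values per round,*

$$\mathfrak R^*\ge\widetilde\Omega\left(T\min\left\{\frac1w,\ \frac{dV}K\right\}+\frac T{w^2}\right).$$

For the upper bound, run Algorithm 1 with $\hat g=\frac d\delta(F_t(y+\delta u)-F_t(y))u$, where $u$ is a fresh uniform unit vector. This is the LoopOGD algorithm of Guan et al. with rounding.

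**Theorem 6** *Under Assumption 1, this algorithm with $\delta=1/(dw^2)$ and a suitable stepsize satisfies*

$$\mathbb E\,\mathfrak R_w(T)\le\widetilde O\left(\frac{dTV_T}K+\frac T{w^2}\right).$$

**Corollary 3** *Under Assumptions 1 and 2, Theorem 5 is tight up to logarithmic factors if $T\ge T_0$, or if $d\beta\le K$ and $T\ge w^{3/2}$.*

Two cases are worth noting under these assumptions. (i) For $w\le d\le K$, the trade-off $dT/(wK)+T/w^2$ of Guan et al. is optimal up to logarithms, even for i.i.d. losses. (ii) For $d\le w^{1/5}$ and $T\ge w^{3/2}$, two values give $\widetilde\Theta(Td^{3/2}w^{-3/2})$ and one value gives $\widetilde\Theta(Td^{5/6}w^{-7/6})$. No one-point method matches two-point feedback in this range.

## 7. Conclusion

For i.i.d. losses, dimension at least polylogarithmic, and polynomially long horizons, we determined the minimax local regret up to logarithmic factors under gradient, single-value and multiple-value feedback. Our lower bounds do not cover dimensions below the threshold of Assumption 2. We also leave open the logarithmic factors, the shortest horizon for which Proposition 1 holds, and whether rounding is needed.

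## Appendix A. The Hard Distribution

### A.1. A bounded hard function of small dimension

Fix integers $1\le J\le k$. Put $N=2^J$, $D=k(2J+1)$ and $P=C_1k^4$, where $C_1$ is a large absolute constant. We construct a random function $H$ on $\mathbb R^{2D}$.

**The tree.** Internal vertices are called *nodes*. The tree $\mathcal T_0$ is one node of level $0$ with two leaves. The root of $\mathcal T_j$ has level $j$, and its right child is a leaf. Its left child is another node of level $j$, whose two subtrees are copies of $\mathcal T_{j-1}$.

We use $\mathcal T_J$. It has $3N-2$ nodes, at depths $0,\dots,2J$, and $N$ of them have level $0$. Number the nodes from left to right (in-order), so that the root is last. Let $\ell_v$ be the leaf immediately before node $v$. It lies in the left subtree of $v$ and, if $v>1$, in the right subtree of $v-1$. The level of $v$ exceeds that of the parent of $\ell_v$ by at most one. The one remaining leaf is the right child of the root, which we call the final leaf.

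**Keys.** By a volume bound, the unit ball of $\mathbb R^k$ contains a set $U$ of $2^k$ points at mutual distance at least $1/2$. Give each node an independent uniform *key* $u_v\in U$, and put $r_v=2^{\mathrm{level}(v)/2}$.

Split $z\in\mathbb R^D$ into one *register* in $\mathbb R^k$ for each depth. Let $z_{(v)}$ be the register at the depth of $v$, and put

$$\tau_v=\|z_{(v)}/r_v-u_v\|.$$

Fix smooth nonincreasing functions $\phi,\chi:[0,\infty)\to[0,1]$ such that:

- $\phi=1$ on $[0,0.1]$ and $\phi=0$ on $[0.15,\infty)$;
- $\chi=1$ near $0$, $\chi=0$ on $[0.2,\infty)$, and $\chi'\le-1$ on $[0.1,0.15]$.

Let $\psi(\tau)=e^{-\tau^2}$. On $[0.15,3]$ we have $\psi'\le-c_0$, where $c_0=10^{-4}$.

On leaves, set $G_{\ell_v}=r_v^2\psi(\tau_v)$ and $W_{\ell_v}=r_v^2$. Both are zero on the final leaf. For a node $v$ with left child $v^-$ and right child $v^+$, set $W_v=r_v^2+W_{v^-}+W_{v^+}$ and

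$$G_v=r_v^2\chi(\tau_v)+(1-\phi(\tau_v))\,G_{v^-}+\phi(\tau_v)\,(W_{v^-}+G_{v^+}). \tag{2}$$

Let $G=G_{\rm root}$. Induction gives $0\le G_v\le W_v$, and summing the weights by level gives $W_v\le4(J+1)r_v^2$. Differentiating (2),

$$\|\nabla G_v\|\le\max_\pm\|\nabla G_{v^\pm}\|+O(Jr_v),$$

$$\|\nabla^2G_v\|\le\max_\pm\|\nabla^2G_{v^\pm}\|+O\Big(J+\max_\pm\|\nabla G_{v^\pm}\|/r_v\Big).$$

The leaf function $G_{\ell_v}$ has gradient $O(r_v)$ and Hessian $O(1)$, and a path contains at most two nodes of each level. Hence $\|\nabla G_v\|=O(Jr_v)$ and $\|\nabla^2G\|=O(J^2)$.

For any vertex, let $\pi$ be the product over its proper ancestors $v$ of $\phi(\tau_v)$ for right turns and $1-\phi(\tau_v)$ for left turns. Expanding (2) gives

$$G=\sum_v\pi_v\left(r_v^2\chi(\tau_v)+W_{v^-}\phi(\tau_v)\right)+\sum_v\pi_{\ell_v}r_v^2\psi(\tau_v). \tag{3}$$

**Periodic extension.** Let $\theta=c_0/(2\sqrt k)$, and let $L$ be a large constant times $k^2N$. Choose a smooth even function $B$ on $\mathbb R$ such that:

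- $B(s+L)=-B(s)$ and $|B''|=O(1)$;
- $0\le B'\le\theta$ on $[0,L]$, with $B'=\theta$ on $[k^{-1/2},L-k^{-1/2}]$.

For each $p\in L\mathbb Z^{2D}$, fix a set $S_p$ of $D$ coordinates on which $p/L$ has the same parity. Put $\varsigma_p=1$ if that parity is even and $\varsigma_p=-1$ otherwise. Let $\Pi(y)=\prod_j\Pi_1(y_j/L)$, where $\Pi_1:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac13,\frac13]$. Define

$$H^0(y)=\sum_{j=1}^{2D}B(y_j)+\mathcal L[G](y),\qquad\mathcal L[G](y)=-\sum_p\varsigma_p\,\Pi(y-p)\,G\big((y-p)_{S_p}\big).$$

Given $y$, let $p$ be a nearest lattice point, with ties broken by a fixed rule, and let $z=(y-p)_{S_p}$. We say that $y$ *hits* $v$ if $\tau_v\le0.2$ at $z$. For fixed $y$ and $v$, at most one value of $u_v$ gives a hit.

**A small perturbation.** The last step limits the information in an exact value. The sum (3) has at most $6N$ terms, and each involves only keys on one path from the root. List every term with every possible choice of its keys, and apply $\mathcal L$. This gives deterministic functions $E_1,\dots,E_Q$ with $Q=2^{O(k^2)}$ and

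$$\mathcal L[G]=\sum_l\vartheta_lE_l.$$

Here $\vartheta\in\{0,1\}^Q$ is determined by the keys and has at most $6N$ ones. Each $E_l$ and its first two derivatives are bounded by $2^{O(k)}$. Let $g\sim\mathcal N(0,I_Q)$ be independent of the keys, let $\varepsilon=2^{-C_2k^2}$ for a large constant $C_2$, and set

$$H=H^0+\varepsilon\sum_lg_lE_l.$$

**Lemma 2** *With probability at least $1-2^{-3k}$, the function $H$ is regular, meaning that*

$$|H|\le PN,\qquad\|\nabla H\|\le P\sqrt N,\qquad\|\nabla^2H\|\le P$$

*everywhere, and $\|\nabla H(y)\|\ge1/P$ whenever $y$ does not hit the root.*

**Proof** By Markov's inequality for $\|g\|_1$, with the stated probability the perturbation and its first two derivatives are bounded by $c_0/(8k)$. The three upper bounds then follow from those for $G$, together with $|B|\le\theta L$, $\|\nabla\Pi\|=O(\sqrt D/L)$ and $\|\nabla^2\Pi\|=O(D/L^2)$.

It remains to show that $\|\nabla H^0(y)\|\ge c_0/(4k)$ unless $y$ hits the root. Near $y$,

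$$\varsigma_pH^0=\sum_{j\in S_p}B(y_j-p_j)+\sum_{j\notin S_p}\pm B(y_j-p_j)-\Pi(y-p)G(z).$$

*Case (a): $|y_j-p_j|\ge L/4$ for some $j$.* The $j$th background term has derivative $\pm\theta$, while $|\partial_j\Pi|\,G\le\theta/2$ by the choice of $L$. If $j\in S_p$, we must also account for $\partial_jG$. Every node whose register contains coordinate $j$ has $\tau_v>1$, and $\tau_v$ increases with $|y_j-p_j|$. So this coordinate enters (3) only through factors $\psi(\tau_v)$ with nonnegative coefficients. Thus $-G$ is nondecreasing in $|y_j-p_j|$, as is the background term. In either event $|\partial_jH^0|\ge\theta/2$.

*Case (b): otherwise.* Now $\Pi=1$ nearby, and the background gradient on any one register has norm at most $\theta\sqrt k=c_0/2$. Walk down from the root, turning right if $\tau_v<0.1$, turning left if $\tau_v>0.15$, and stopping otherwise. Locally, $G$ is a constant, plus the terms $r_v^2\chi(\tau_v)$ of the nodes passed, plus the function of the vertex reached.

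Suppose the walk stops at a node $v$. Its register does not occur in $G_{v^+}$, and occurs in $G_{v^-}$ only through $\psi(\tau_v)$, with a nonnegative coefficient. Also $W_{v^-}+G_{v^+}-G_{v^-}\ge0$. By (2), the derivative of $G$ as $z_{(v)}$ moves directly away from $r_vu_v$ is at most $r_v\chi'(\tau_v)\le-1$. Hence $\|\nabla H^0\|\ge1/2$.

Suppose the walk reaches a leaf $\ell_v$. Then $\tau_v>0.15$, and locally $G$ depends on $z_{(v)}$ only through $r_v^2(\chi+\psi)(\tau_v)$. If $\tau_v\le3$, this gives $\|\nabla H^0\|\ge c_0-c_0/2$. If $\tau_v>3$, then $\|z_{(v)}\|>2r_v\ge2$. Moving $z_{(v)}$ away from the origin increases $\tau_v$, and so increases $-G$. The largest coordinate of $z_{(v)}$ exceeds $k^{-1/2}$ in absolute value, so the background increases at rate at least

$$\theta\|z_{(v)}\|_\infty/\|z_{(v)}\|\ge c_0/(2k).$$

The only other possibility is the final leaf, in which case $y$ hits the root. ∎

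### A.2. Many copies are jointly hard

Let $H_1,\dots,H_M$ be independent copies of $H$. A query is a tuple $(\alpha_i,y_i)_{i\le M}$ with $\alpha_i\in[0,1]$. A randomized algorithm makes $q\ge1$ adaptive queries and outputs one point for each copy. A copy is *solved* if that point hits its root.

**Lemma 3** *Suppose $M\le2^k$ and $e^{100}N(q+1)\le2^k$. The expected number of solved copies is at most $M/10$ in each of the following cases.*

*(i) The answer is $(H_i(y_i),\nabla H_i(y_i))_{i\le M}$, and $N\ge Pq$.*

*(ii) The answer is as in (i) with independent $\mathcal N(0,s^2)$ noise in each entry, and $N\ge Pq/s^2$.*

*(iii) The answer is $\sum_i\alpha_iH_i(y_i)$ plus independent $\mathcal N(0,s^2)$ noise, and $N\ge Pq/s^2$.*

*(iv) The answer is exactly $\sum_i\alpha_iH_i(y_i)$, and $N\ge Pq/M$.*

**Proof** Count the output as query $q+1$.

*Step 1: nodes are hit in order.* Fix one copy and condition on all randomness except its keys. Let $H^{[j]}$ be obtained by replacing $\phi(\tau_v)$ and $\chi(\tau_v)$ with zero in $G$ for all $v>j$, keeping the perturbation. It agrees with $H$ near any point that hits no node above $j$. Since $\pi_{\ell_v}$ contains the factor $\phi(\tau_{v-1})$, the only keys that occur in $H^{[j]}$ are $u_1,\dots,u_{j+1}$.

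A *jump* to $v\ge2$ occurs if a query hits $v$ and no earlier query has hit a node above $v-2$. Up to and including that query, the queries coincide with those of the run on $H^{[v-2]}$, which is independent of $u_v$. The probability of any jump in this copy is therefore at most $3N(q+1)2^{-k}\le0.01$.

Without jumps, the largest node hit so far increases by at most one per query. Solving the copy then requires hitting every node, and requires $q+1\ge3N-2$. This proves (i).

*Step 2: hits require information.* Let $u$ be the vector of all $MN$ keys of level $0$. Let $Y$ be the transcript, including the algorithm's seed, and let $X=X(u,Y)$ be the number of level-$0$ nodes that are hit. If $u$ and $Y$ were independent, we would have

$$\mathbb Ee^{100X}\le\left(1+e^{100}(q+1)2^{-k}\right)^{MN}\le e^{MN}.$$

The Donsker–Varadhan inequality $\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^Z$ therefore gives $100\,\mathbb EX\le I(u;Y)+MN$. By Step 1, the expected number of solved copies is at most $0.01M+\mathbb EX/N$. It suffices to prove $I(u;Y)\le2MN$.

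*Step 3: noisy answers.* Condition on the perturbations and on all keys of positive level. They are independent of $u$, so this cannot decrease the mutual information. For a node $v$ of level $0$, (2) reads

$$G_v=\psi(\tau_v)+\left[\chi(\tau_v)+\phi(\tau_v)\left(1+G_{v^+}-\psi(\tau_v)\right)\right],$$

where $G_{v^+}=2\psi(\tau_{v+1})$ is now known. At a given point, the bracket and its gradient are $O(1)$ and vanish for all but at most one value of $u_v$.

The Gaussian kernel has a feature map $\Phi$ with $\langle\Phi(a),\Phi(a')\rangle=e^{-\|a-a'\|^2}$, $\|\Phi\|=1$ and $\|\partial_j\Phi\|^2=2$. Project it onto the finite-dimensional span of $\Phi(U)$. Let $\Theta_v=(\Phi(u_v),\mathbf 1_{u_v})$, where $\mathbf 1_{u_v}\in\mathbb R^U$ is an indicator vector. Then $\|\Theta_v\|^2=2$ and

$$G_v(z)=\langle\Gamma_v(z),\Theta_v\rangle$$

for a known map $\Gamma_v$ with $\|\Gamma_v\|=O(1)$ and $\|\partial_j\Gamma_v\|=O(1)$.

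Now $G$ is a known function plus $\sum_v\pi_vG_v$, summed over level $0$. These weights are known and satisfy $\sum_v\pi_v\le1$. They also satisfy $\sum_v|\partial_j\pi_v|=O(1)$, because coordinate $j$ is tested at only one depth. Stack all the $\Theta_v$ of all copies into $\Theta$, so that $\|\Theta\|^2=2MN$. In both (ii) and (iii), the $t$th answer is a known vector plus $A_t\Theta$ plus noise. The matrix $A_t$ is determined by the query, and $\|A_t\|_F^2=O(DM)$.

Let $\Theta'=\Theta+\mathcal N(0,I)$, with the added vector independent of everything else. Then

$$I(u;Y)\le I(\Theta;\Theta')+I(\Theta;Y\mid\Theta').$$

The first term is at most $\|\Theta\|^2/2=MN$. For the second, compare with the transcript that results when the answers use $\Theta'$ in place of $\Theta$. The chain rule bounds it by

$$\sum_t\frac{\mathbb E\|A_t(\Theta-\Theta')\|^2}{2s^2}=\sum_t\frac{\mathbb E\|A_t\|_F^2}{2s^2}=O\left(\frac{qDM}{s^2}\right)\le MN.$$

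The first equality holds because, in the true run, $A_t$ is independent of $\Theta'-\Theta$.

*Step 4: exact values.* Stack the vectors $\vartheta$ and $g$ over all copies. Each answer in (iv) is a known number plus an adaptively chosen linear measurement of $\vartheta+\varepsilon g$. By Gram–Schmidt we may take the measurement directions to be orthonormal, discarding redundant ones. Given the keys and the past, the component of $g$ in the next direction is standard normal. Since $\|\vartheta\|^2\le6NM$, the Gaussian channel bound gives

$$I(u;Y)\le\tfrac q2\log(1+6NM/\varepsilon^2)=O(qk^2)\le MN.\qquad∎$$

### A.3. From sampling noise to fresh copies

First consider $f_t(x)=\cos(\langle e_1,x\rangle-\varphi_t)$ with independent uniform phases. Given the past, $\partial_1F_t(x_t)$ has variance $1/(2w^2)$. So, as in Hazan et al. (2017), in every setting

$$\mathfrak R^*\ge T/(2w^2). \tag{4}$$

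Let $k=\lceil C_3\log(2dKT)\rceil$, and let $C_3,C_4$ be large absolute constants. Assumption 2 ensures $d\ge C_4k^2$. If $w<C_4k^2$, then (4) is already $\widetilde\Omega(T/w)$, which proves Theorems 1, 3 and 5. Assume from now on that $w\ge C_4k^2$, and put

$$m=\left\lfloor\frac{\min\{d,w\}}{C_4k^2}\right\rfloor,\qquad n=\left\lfloor\frac d{7k^2m}\right\rfloor,\qquad q=2Kw.$$

Then $m,n\ge1$ and $d/(14k^2)\le mn\le d/(7k^2)$.

**Lemma 4** *Let $N\in[2,2Pq]$ be a power of two. Then $\mathfrak R^*\ge\widetilde\Omega(T\min\{1/w,\beta/N\})$ in each of these cases:*

*(i) gradient feedback and $N\ge Pq$;*

*(ii) gradient feedback with $\sigma>0$ and $N^2\ge Pq\beta/\sigma^2$;*

*(iii) single-value feedback and $N^3\ge Pqw/m$;*

*(iv) multiple-value feedback and $N\ge Pq/(mn)$.*

**Proof** For large $C_3$, the size conditions of Lemma 3 hold with $M=mn$, and in particular $J=\log_2N\le k$. Set

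$$\gamma=\frac1{100k},\qquad\rho=\frac1{k^3\sqrt{mw}},\qquad\Delta=\frac\rho{k^3},\qquad\lambda^2=\frac\Delta{nN}.$$

*Step 1: the losses.* Block $b\le m$ consists of an address $a_b\in\mathbb R^k$ and workspaces $y_{b,1},\dots,y_{b,n}\in\mathbb R^{2D}$. This uses at most $7k^2mn\le d$ coordinates.

Fix a smooth $\kappa:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take independent copies $H_{b,c,i}$ of $H$, indexed by $b\le m$, $c\in\{\pm1\}^k$ and $i\le n$. Put

$$\omega_c(a)=\prod_{j=1}^k\kappa\left(\frac{c_j\cos2a_j}\gamma\right),\qquad\widetilde H_{b,c}(y_b)=\frac{\lambda^2}P\sum_{i=1}^nH_{b,c,i}(y_{b,i}/\lambda).$$

These functions are drawn once. In each round, independently draw a uniform block $b_t$, uniform phases $\varphi_{t,j}$, and $\zeta_t\sim\mathcal N(0,1/k)$. Define

$$f_t(x)=\sum_{b,c}\omega_c(a_b)\widetilde H_{b,c}(y_b)+\frac1k\sum_{j=1}^k\cos(a_{b_t,j}-\varphi_{t,j})+\zeta_t. \tag{5}$$

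Gradient noise is $\mathcal N(0,\sigma^2I/d)$.

A point *visits* $(b,c)$ if $c_j\cos2a_{b,j}>0$ for every $j$. It visits at most one $c$ per block, and only visited pairs contribute to (5) or its derivatives.

If all copies are regular, then $|\widetilde H_{b,c}|\le\Delta$, $\|\nabla\widetilde H_{b,c}\|\le\sqrt\Delta$ and $\|\nabla^2\widetilde H_{b,c}\|\le1$. Moreover $|\partial_j\omega_c|=O(k)$, $\|\nabla^2\omega_c\|=O(k^3)$ and $m\Delta\le k^{-6}$. Hence the first sum in (5) has value, gradient and block-diagonal Hessian of size $O(1)$.

To obtain admissible losses, clip $\zeta_t$ to $[-1,1]$, use zero losses if some copy is irregular, and divide the losses and noise by an absolute constant. Given the copies, the result satisfies Assumption 1. Up to scaling, it agrees with (5) on the event $\mathcal E$ that all copies are regular and all $|\zeta_t|\le1$. We have

$$\Pr(\mathcal E^c)\le d\,2^k2^{-3k}+2Te^{-k/2}\le0.1.$$

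It therefore suffices to analyze (5) and bound $\mathbb E[\mathbf 1_{\mathcal E}\|\nabla F_t(x_t)\|^2]$ from below. Fix $t\ge2w$. At least half of the rounds are of this kind.

*Step 2: the window selects new addresses.* Let $Z_{b,j}$ be the sum of $e^{\mathrm i\varphi_{t',j}}$ over rounds $t'\in(t-w,t]$ with $b_{t'}=b$, and let $\nu_{b,j}$ be its argument. The cosine part of $F_t$ in block $b$ is

$$\frac1{wk}\sum_j|Z_{b,j}|\cos(a_{b,j}-\nu_{b,j}).$$

Let $c_b=(\operatorname{sign}\cos2\nu_{b,j})_{j\le k}$. Call $b$ *live* if:

- $|Z_{b,j}|\ge wk\rho$ for all $j$;
- $|\cos2\nu_{b,j}|\ge2\gamma$ for all $j$;
- no query up to round $t-w$ visited $(b,c_b)$.

By Chebyshev's inequality, block $b$ receives at least $w/(2m)$ samples, except with probability $4m/w$. Condition on such a count. Since $wk\rho=k^{-2}\sqrt{w/m}$, the Berry–Esseen theorem for $\operatorname{Re}Z_{b,j}$ shows that the first condition fails with probability at most $k\cdot O(k^{-2}+\sqrt{m/w})\le0.01$.

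The arguments $\nu_{b,j}$ are independent and uniform, and are independent of the history up to round $t-w$. So the second condition fails with probability at most $2k\gamma=0.02$, and the third with probability at most $2KT2^{-k}\le0.01$. Each block is thus live with probability at least $0.9$.

*Step 3: the cost of a live block.* For live $b$, let $n_b$ be the number of $i$ such that, at $x_t$, the point $y_{b,i}/\lambda$ does not hit the root of $H_{b,c_b,i}$. Assume $\mathcal E$.

Suppose $c_{b,j}\cos2a_{b,j}\le\gamma$ for some $j$. Then

$$\gamma\le|\cos2a_{b,j}-\cos2\nu_{b,j}|\le2|\sin(a_{b,j}-\nu_{b,j})|.$$

The derivative of $F_t$ in $a_{b,j}$ therefore has size at least $\rho\gamma/2-O(k\Delta)\ge\rho\gamma/4$. Otherwise $\omega_{c_b}(a_b)=1$, and by Lemma 2 each of the $n_b$ workspaces has gradient norm at least $\lambda/P^2$. In both cases,

$$\|\nabla F_t(x_t)\|^2\ge\min\left\{\frac{\rho^2\gamma^2}{16},\frac\Delta{NP^4}\right\}\sum_{b\text{ live}}\frac{n_b}n. \tag{6}$$

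*Step 4: few selected copies are solved.* Condition on all $b_{t'}$ and $\varphi_{t',j}$, and on the history and constants $\zeta_{t'}$ up to round $t-w$. This determines the live blocks. Condition also on every copy except the $H_{b,c_b,i}$ with $b$ live.

These remaining copies are independent and have their original law. Indeed, we may draw the copies at $(b,c)$ only when that pair is first visited. Pad them with unused copies to reach $M=mn$. We claim that the learner's interaction in rounds $t-w+1,\dots,t-1$ can be simulated with $q$ queries in the corresponding case of Lemma 3.

Cases (i) and (iv) are immediate, with the simulator drawing the constants $\zeta_{t'}$ and any noise itself.

In case (ii), the unknown part of a gradient is a known linear image of the tuple $(H_i,\nabla H_i)_i$. The operator norm of this map is at most

$$\frac\lambda P\max\left\{1,\ \lambda\sqrt n\,\sup\|\nabla\omega_c\|\right\}\le\lambda.$$

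Use Lemma 3(ii) with $s^2=\sigma^2/(d\lambda^2)$. The image of its noise has covariance at most $\sigma^2I/d$, and the simulator adds an independent Gaussian to make up the difference. The required condition holds because $d\Delta/n\le14k^2m\Delta\le\beta$, so that

$$Pq/s^2\le Pq\beta/(N\sigma^2)\le N.$$

In case (iii), let $X_{t'}=\frac{\lambda^2}P\sum_i\alpha_iH_i(\cdot)$ be the contribution of the remaining copies to the answer in round $t'$, and put $X_{t-w}=0$. That answer is a known number plus

$$X_{t'}+\frac1w\sum_{t-w<t''\le t'}\zeta_{t''}.$$

Observing the answers is thus equivalent to observing the differences $X_{t'}-X_{t'-1}+\zeta_{t'}/w$. Each difference can be produced from two fresh queries of Lemma 3(iii) with

$$s^2=\frac{P^2}{2kw^2\lambda^4}\ge\frac{N^2}{w^2\Delta^2}\ge\frac{N^2m}w.$$

Again $Pq/s^2\le N$. This proves the claim.

By Step 2 and Lemma 3, $\mathbb E\sum_{b\text{ live}}n_b/n\ge0.8m$. The sum is at most $m$, so restricting to $\mathcal E$ loses at most $0.1m$. Finally, $m\rho^2=k^{-6}/w$ and $m\Delta=k^{-6}\sqrt{m/w}=\widetilde\Omega(\beta)$. Insert these in (6) and sum over $t$. The resulting bound holds on average over the copies, so for each learner it holds for some fixed law. ∎

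In each application below, $N$ is the least power of two, at least $2$, that meets the relevant condition. Then $N\le2Pq$. If $N=2$, Lemma 4 gives $\widetilde\Omega(T/w)$ because $\beta\ge1/w$, and there is nothing more to prove. Otherwise $N$ is within a factor two of its threshold.

## Appendix B. Proofs of Section 4

### B.1. Proof of Theorem 1

Use whichever of cases (i) and (ii) of Lemma 4 allows the smaller $N$. Then $N=\widetilde O(\min\{Kw,\sqrt{Kw\beta}/\sigma\})$, so

$$\beta/N=\widetilde\Omega\left(V/K+\sigma\sqrt{V/K}\right).$$

Combine this with (4). ∎

### B.2. Proof of Lemma 1

Smoothing is linear and preserves the bound $|f|\le1$. Every function evaluated in this proof is the smoothed one, and we omit the superscript. Summation by parts gives

$$\sum_t\left(F_t(y_t)-F_t(y_{t+1})\right)=-F_T(y_{T+1})+\frac1w\sum_t\left(f_t(y_t)-f_{t-w}(y_t)\right).$$

This is at most $1+2T/w$, which gives the first branch of the minimum.

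For the second branch, split time into epochs of $w$ rounds. The first epoch and a final incomplete one contribute $O(1)$. Since $y_t$ is independent of $f_t$, we may replace $f_t(y_t)$ by $\bar f(y_t)$ in expectation, where $\bar f=\mathbb Ef_1$.

Fix an epoch $t_0+1,\dots,t_0+w$ with $t_0\ge w$. Let $Z_j=f_{t_0-w+j}$ be the loss that leaves in its $j$th round, and let $\bar Z_j$ be the average of $Z_j,\dots,Z_w$. With $\Lambda=\log(2Rw/h)$, it suffices to show

$$\mathbb E\sum_{j=1}^w(\bar f-Z_j)(y_{t_0+j})\le O(\sqrt{wd\Lambda}). \tag{7}$$

Let $\mathcal Y$ be the set of grid points of norm at most $Rw$, so that $\log|\mathcal Y|=O(d\Lambda)$. By Markov's inequality, some iterate leaves $\mathcal Y$ with probability at most $1/w$. That event contributes at most $2$ to (7).

For a fixed $y\in\mathcal Y$, let $Y_j(y)$ be the iterate at time $t_0+j$ when the recursion is started from $y$ at time $t_0+1$. If all true iterates lie in $\mathcal Y$, the sum in (7) is at most

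$$\sum_{j=1}^w\max_{y\in\mathcal Y}\left|(\bar f-\bar Z_j)(y)\right|+\max_{y\in\mathcal Y}\Big|\sum_{j=1}^w(\bar Z_j-Z_j)(Y_j(y))\Big|. \tag{8}$$

By Hoeffding's inequality, the first term has expectation $\sum_jO(\sqrt{d\Lambda/(w-j+1)})=O(\sqrt{wd\Lambda})$.

For the second term, let $\mathcal G_j$ be generated by the seeds, the losses after time $t_0$, and the unsmoothed functions $\bar Z_1,\dots,\bar Z_j$. It determines $F_{t_0},\dots,F_{t_0+j-1}$, and hence $Y_j(y)$. Permuting $Z_j,\dots,Z_w$ changes none of its generators. By exchangeability,

$$\mathbb E\left[Z_j(Y_j(y))\mid\mathcal G_j\right]=\bar Z_j(Y_j(y)).$$

Also $Z_j$ is $\mathcal G_{j+1}$-measurable for $j<w$, and the term $j=w$ is zero. So for each fixed $y$, the inner sum in (8) is a martingale with increments bounded by $2$. Azuma's inequality and a union bound over $\mathcal Y$ bound the expected maximum by $O(\sqrt{wd\Lambda})$. This proves (7). ∎

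### B.3. Proof of Theorem 2

The following consequence of Lemma 1 serves for all three algorithms.

**Lemma 5** *Suppose one of our algorithms makes $1\le S\le KT$ updates $y\leftarrow[y-\eta\hat g]$. Suppose that, given the losses and all earlier randomness, an estimate formed in round $t$ satisfies*

$$\mathbb E\hat g=\nabla F_t^\delta(y),\qquad\mathbb E\|\hat g\|^2\le a_1\|\nabla F_t^\delta(y)\|^2+a_2,$$

*where $a_1\ge1$ and $a_2\ge0$ are polynomially bounded in $2dKT(1+\sigma)$. Take $\eta=\min\{1/a_1,\sqrt{TV_T/(Sa_2)}\}$. Then the average of $\mathbb E\|\nabla F_t(y)\|^2$ over the updates is at most*

$$\widetilde O\left(\frac{a_1TV_T}S+\sqrt{\frac{a_2TV_T}S}\right)+2\delta^2.$$

**Proof** Rounding changes a value by at most $h\sqrt d\le1/(KT)$. By smoothness and $\eta\le1/a_1$, an update from $y$ to $y^+$ satisfies

$$\frac\eta2\,\mathbb E\|\nabla F_t^\delta(y)\|^2\le\mathbb E\left[F_t^\delta(y)-F_t^\delta(y^+)\right]+\frac{\eta^2a_2}2+\frac1{KT}.$$

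The differences telescope within each round. The iterates at the starts of rounds satisfy the hypotheses of Lemma 1 with $R=KT(1+\sqrt{a_1+a_2})$. So the differences sum to $\widetilde O(TV_T)$ in expectation. Divide by $\eta S/2$ and use $\|\nabla F_t-\nabla F_t^\delta\|\le\delta$. ∎

For Algorithm 1, take $\delta=0$, $a_1=1$, $a_2=\sigma^2$ and $S=KT$. The point $x_{t+1}$ is uniform among the points used in round $t$, and

$$\|\nabla F_{t+1}(x)\|^2\le2\|\nabla F_t(x)\|^2+8/w^2. \tag{9}$$

The first round costs at most $1/w^2$. Theorem 2 follows. ∎

### B.4. Proof of Proposition 1

We run stochastic gradient descent on $\bar f$ and select a random iterate, as in Ghadimi and Lan (2013). Let $a=d^2w+\sigma^2$, $S=\lceil aw^2\rceil$ and $\eta=1/(aw)$. Query only in rounds $w,2w,\dots,Sw$, whose windows are disjoint.

With gradient feedback, use the answer itself and put $\delta=0$. With value feedback, use $\frac d\delta F_t(y+\delta u)u$ with $\delta=w^{-1/2}$ and a uniform unit vector $u$. Recall the identity

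$$\mathbb E\left[\tfrac d\delta f(y+\delta u)u\right]=\nabla f^\delta(y) \tag{10}$$

from Flaxman et al. (2005). In both cases the estimate is unbiased for $\nabla\bar f^\delta(y)$ and has second moment at most $a$. By smoothness, a uniformly chosen iterate $\bar y$ satisfies

$$\mathbb E\|\nabla\bar f^\delta(\bar y)\|^2\le\frac2{\eta S}+\frac{\eta a}2\le\frac3w,$$

so $\mathbb E\|\nabla\bar f(\bar y)\|^2\le8/w$.

Play $\bar y$ from round $(S+1)w$ onward. It is then independent of $F_t$, and $\mathbb E\|\nabla F_t(\bar y)\|^2\le9/w$. The total regret is at most $(S+1)w+9T/w$, which is $O(T/w)$ for $T\ge aw^4=T_0$. ∎

Corollary 1 follows from Theorems 1 and 2 and Proposition 1, since $T_0\ge w^{3/2}$ and $V\le1/w$.

## Appendix C. Proofs of Section 5

### C.1. Proof of Theorem 3

Lemma 4(iii) applies with $N=\widetilde O(w^{2/3}m^{-1/3})$. Since $\beta\ge\sqrt{m/w}$,

$$\beta/N=\widetilde\Omega\left(m^{5/6}w^{-7/6}\right)=\widetilde\Omega\left(\min\{d,w\}^{5/6}w^{-7/6}\right).$$

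For $d\le w$ this is the claim. For $d>w$ it is at least $\widetilde\Omega(1/w)$, which is also the claim. ∎

### C.2. Proof of Theorem 4

By (10) and $\mathbb Eu=0$, the estimate is unbiased for $\nabla F_t^\delta(y_t)$. Moreover,

$$\left|F_t(y+\delta u)-F_{t-1}(y)-\delta\langle\nabla F_t(y),u\rangle\right|\le\delta^2/2+2/w.$$

Use $\mathbb Euu^\top=I/d$, as in Lemma 1 of Guan et al. (2023), together with $\|\nabla F_t-\nabla F_t^\delta\|\le\delta$. The hypotheses of Lemma 5 then hold with

$$a_1=6d,\qquad a_2=7d^2\delta^2+\frac{12d^2}{w^2\delta^2},\qquad S=\lfloor T/2\rfloor. \tag{11}$$

The case $T=1$ is trivial. Our choice of $\delta$ satisfies $\delta^3=d\sqrt V/w$, and $d\le w^{1/5}$ gives $\delta^2\le1/w$. Consequently,

$$\sqrt{a_2V}=O\left(\frac{d\sqrt V}{w\delta}\right)=O(\delta^2),\qquad dV=\frac{\delta^6w^2}d\le\delta^2.$$

Since $V_T\le2V$, the even rounds cost $\widetilde O(T\delta^2)$ in total. An odd round uses the same point as the following round, so it costs at most twice as much plus $8/w^2$. A final odd round costs at most $1\le T\delta^2$. ∎

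Corollary 2 follows from Theorems 3 and 4 and Proposition 1.

## Appendix D. Proofs of Section 6

### D.1. Proof of Theorem 5

Since $mn\ge d/(14k^2)$, Lemma 4(iv) applies with $N=\widetilde O(Kw/d)$. Thus $\beta/N=\widetilde\Omega(dV/K)$. Combine this with (4). ∎

### D.2. Proof of Theorem 6

Both values now come from the same function, so the calculation leading to (11) gives $a_1=6d$ and $a_2=7d^2\delta^2=7/w^4$. Apply Lemma 5 with $S=KT$. Since $V_T\le2$, its last two terms are $\widetilde O(1/w^2)$. Inequality (9) completes the proof. ∎

Corollary 3 follows from Theorems 5 and 6 and Proposition 1, because $dV/K\le1/w$ exactly when $d\beta\le K$.
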